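\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\BBox{\rule{2mm}{3mm}}
\def\QED{\hfill$\BBox$}
\newenvironment{proof}
{\begin{rm}\par\smallskip\noindent{\bf Proof.}\quad}{\QED\end{rm}\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Generalized P-matrices Are Exactly the Linear Quotients of Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a block matrix has the P-property if and only if one linear change of variables, valid for all cost vectors, turns its generalized linear complementarity problem into a discounted turn-based stochastic game. For a matrix with $n$ columns, a game with $2^n$ states always suffices. For some ordinary P-matrices every such game has $2^{\Omega(n)}$ actions, whatever its discount factor. It is NP-complete to decide whether row operations and an assignment of the blocks to the two players are enough.
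\end{abstract}

\section{Introduction}

Let $A=[A_1\,|\,\cdots\,|\,A_m]$ be a real $m\times n$ matrix whose $j^{th}$ block has columns $a_{j1},\ldots,a_{jn_j}$. Given $c\in\R^n$, the {\it generalized linear complementarity problem} (generalized LCP) of \cite{CD} asks for $v\in\R^m$ with
\begin{equation}\label{lcp}
\min_k\,(c_{jk}-v^Ta_{jk})=0,\qquad j=1,\ldots,m.
\end{equation}
If every $a_{jk}$ equals $e_j-\gamma p_{jk}$, where $p_{jk}$ is a probability vector and $0<\gamma<1$, these are the optimality equations of a Markov decision problem. If some of the minima are then changed to maxima, they are the equations of a {\it turn-based stochastic game}. For fixed $\gamma$, pivoting methods solve the first problem \cite{Ye} and the second \cite{HMZ} in strongly polynomial time. A quasipolynomial algorithm for turn-based stochastic games with mean payoffs has recently been announced \cite{O}. We know of nothing comparable when $A$ is only assumed to have the P-property, the condition under which (\ref{lcp}) has exactly one solution for every $c$.

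One would therefore like to know which problems (\ref{lcp}) are decision problems or games in disguise. Morris \cite{Mo} treated disguises of the form $A\mapsto XA$. He used a canonical form to characterize the matrices that become Markov decision problems in this way, and to compute the best discount factor. Games give rise to matrices with the P-property \cite{GR,JS,HI}, and Klaus \cite{K} identified the subclass that they produce. These results all keep essentially one state for each block, and they reach only some of the matrices with the P-property.

We let the change of variables be rectangular, so that the game may have more states than $A$ has rows. The value of each state must still be a fixed linear function of $v$, and the cost of each action a fixed linear function of $c$. We call the result a {\it game form} of $A$. Section 2 gives the definition and shows that new states do not help a single player.

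With two players the situation is different. Theorem 1, in Section 3, says that $A$ has a game form if and only if it has the P-property. This is a converse to the reductions of \cite{GR,JS,HI}. The states of our game are the $2^n$ sign vectors. Among games whose actions each involve at most one entry of $c$, the construction gives the largest possible $1-\gamma$ up to a polynomial factor.

Sections 4 and 5 show that exponential size cannot be avoided. Theorem 2 gives rational P-matrices for which every game form has $2^{\Omega(n)}$ actions. A game form certifies the P-property, so the co-NP-completeness of that property \cite{Co} suggests that some game forms are large. Our bound uses no complexity assumption, and it allows arbitrary real data and any discount factor in the game. Theorem 3 returns to games with one state for each block. Recognizing them is NP-complete, although for one player it is a linear programming problem \cite{P,Mo}.

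\section{Game forms}

We assume that $n_j\ge 2$ for all $j$, which can be arranged by repeating a column and its cost. A {\it choice} is a set $\sigma$ of column indices containing one index from each block. The corresponding $m\times m$ {\it representative submatrix} is $C_\sigma$. The matrix $A$ has the {\it P-property} if all the numbers $\det C_\sigma$ are positive or all are negative. If block $j$ consists of $e_j$ and the $j^{th}$ column of a square matrix, this says that the square matrix is a P-matrix, and (\ref{lcp}) is an ordinary LCP. Every $A$ with the P-property and two columns in each block takes this shape after row operations.

Call block $j$ {\it consistent} for $y\in\R^m$ if the numbers $y^Ta_{j1},\ldots,y^Ta_{jn_j}$ are all positive or all negative. The next proposition is classical \cite{CD,Sz}.

\begin{proposition}
The matrix $A$ has the P-property if and only if every nonzero $y\in\R^m$ has a consistent block. In that case (\ref{lcp}) has exactly one solution for every $c$.
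\end{proposition}

Call $A$ {\it hidden K} if there is an $m\times m$ matrix $X$ so that $XA$ has positive column sums and, for each $j$, block $j$ of $XA$ is nonpositive outside row $j$. Such a matrix has the P-property. We will use the following part of Theorem 2 of \cite{Mo}.

\begin{proposition}
A matrix $A$ with the P-property is hidden K if and only if there is $b\in\R^m$ with $C_\sigma^{-1}b>0$ for every choice $\sigma$.
\end{proposition}

A {\it game} has $S$ states, each owned by one of the players Min and Max, and a discount factor $0<\gamma<1$. It has $N$ actions. Each action $\alpha$ belongs to one state and has a probability vector $p_\alpha\in\R^S$, and each state has at least one action. For costs $r\in\R^N$, the {\it value vector} is the unique \cite{Sh} solution $u$ of
$$u_s=\min_{\alpha\text{ at }s}(r_\alpha+\gamma p_\alpha^Tu)\ \text{ at states of Min},\qquad
u_s=\max_{\alpha\text{ at }s}(r_\alpha+\gamma p_\alpha^Tu)\ \text{ at states of Max}.$$
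Let $G$ be the $S\times N$ matrix that has the column $G_\alpha=e_s-\gamma p_\alpha$ for an action $\alpha$ at $s$.

A {\it game form} of $A$ is a game together with matrices $R\in\R^{n\times N}$ and $Y\in\R^{m\times S}$, with $Y$ of rank $m$, that have the following property:
\begin{quote}
for all $c$ and $v$ satisfying (\ref{lcp}), the vector $Y^Tv$ is the value vector of the game with costs $R^Tc$.
\end{quote}
The rank condition means that $v$ can be read off from the values. We write $R_\alpha$ and $Y_s$ for the columns of $R$ and $Y$.

\begin{lemma}
A game and matrices $R$ and $Y$, with $Y$ of rank $m$, are a game form of $A$ if and only if
\begin{enumerate}
\item[(i)] $YG=AR$;
\item[(ii)] $R_\alpha\ge0$ for the actions of Min and $R_\alpha\le0$ for the actions of Max;
\item[(iii)] for every state $s$ and choice $\sigma$, there is an action $\alpha$ at $s$ for which the support of $R_\alpha$ is contained in $\sigma$.
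\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=c-A^Tv$. Then (\ref{lcp}) says that $z$ is nonnegative and has a zero in each block, while $v$ is unrestricted. For $r=R^Tc$ and $u=Y^Tv$, the reduced cost of an action $\alpha$ at $s$ is
$$r_\alpha+\gamma p_\alpha^Tu-u_s=z^TR_\alpha+v^T(AR_\alpha-YG_\alpha).$$
The vector $u$ is the value vector exactly when the reduced costs are nonnegative for Min, nonpositive for Max, and zero for some action at each state. Conditions (i)--(iii) guarantee this.

Conversely, suppose we have a game form. For $z=0$ each reduced cost is a linear function of $v$ that does not change sign, which gives (i). Taking $z=e_{jk}$ gives (ii). Taking for $z$ the indicator vector of the complement of $\sigma$ gives (iii).
\end{proof}

Condition (i) is the sense in which $A$ is a quotient of the game. Identities of this kind also describe polyhedral Lyapunov functions in control theory \cite{MP}.

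\begin{proposition}
The matrix $A$ has a game form in which Min owns every state if and only if $A$ is hidden K.
\end{proposition}

\begin{proof}
If $A$ is hidden K, we follow \cite{Mo}. Scale $X$ so that all entries of $XA$ are less than 1, and let $1-\gamma$ be the least column sum. A column in block $j$ of $XA$ is then $e_j-\gamma p$, with $p\ge0$ and $\one^Tp\le1$. Send the missing probability to an absorbing state of cost zero, and take $Y=(X^{-1},0)$ and $R=(I,0)$.

Now suppose that $A$ has any game form. If $y\ne0$ had no consistent block, then both $0$ and $y$ would solve (\ref{lcp}) for $c=\max(A^Ty,0)$. Uniqueness of the value vector would give $Y^Ty=0$, contrary to the rank condition. So $A$ has the P-property.

Suppose also that Min owns every state. Given $\sigma$, select at each state an action as in (iii). These columns of (i) read $Y(I-\gamma P)=C_\sigma R'$, with $P$ column stochastic and $R'\ge0$. Hence $C_\sigma^{-1}Y=R'(I-\gamma P)^{-1}\ge0$. This matrix has rank $m$, so it has no zero row. Proposition 2 applies with $b=Y\one$.
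\end{proof}

Call $A$ {\it signed hidden K} if it becomes hidden K when some of its blocks are multiplied by $-1$. The first construction above then gives a game form in which Max owns the states of the negated blocks and the corresponding columns of $R$ are negated. These are the matrices to which row operations bring the algorithm of \cite{HMZ}.

\begin{example}
Let $m=3$, $a_{j1}=e_j-\frac23e_{j+1}$ and $a_{j2}=e_j+\frac23e_{j+1}$, with indices modulo 3. The representative determinants are $1\pm\frac8{27}$, and
$$(C_\sigma^{-1}b)_j=\textstyle(b_j\pm\frac23b_{j-1}\pm\frac49b_{j-2})/\det C_\sigma,$$
where all four pairs of signs occur. If $A$ were signed hidden K, some $b$ would have $|b_j|>\frac23|b_{j-1}|+\frac49|b_{j-2}|$ for all $j$. Summing shows that this is impossible. Nevertheless $A$ has a game form with six states, whose values are $u_j=v_j$ and $\bar u_j=-v_j$:
\begin{align*}
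u_j&=\textstyle\min(c_{j1}+\frac23u_{j+1},\ c_{j2}+\frac23\bar u_{j+1}),\\
\bar u_j&=\textstyle\max(-c_{j1}+\frac23\bar u_{j+1},\ -c_{j2}+\frac23u_{j+1}).
\end{align*}
\end{example}

\section{The sign vector game}

The doubling in Example 1 depends on diagonal dominance. We now give a construction that uses only the P-property. Let $\mu_j(y)=\min_k|y^Ta_{jk}|$ if block $j$ is consistent for $y$, and let $\mu_j(y)=0$ otherwise. This function is continuous. For $A$ with the P-property, put
$$d(A)=\min_{y\ne0}\frac{\mu_1(y)+\cdots+\mu_m(y)}{\|A^Ty\|_1}.$$
Proposition 1 and compactness give $0<d(A)\le\frac12$. Call a game form {\it elementary} if each $R_\alpha$ has at most one nonzero entry. The game forms constructed in Section 2 are elementary.

\begin{theorem}
The following are equivalent.
\begin{enumerate}
\item $A$ has the P-property.
\item $A$ has a game form.
\item $A$ has an elementary game form with $2^n$ states and at most $n2^n$ actions.
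\end{enumerate}
The discount factor in statement 3 can be taken to be $1-2d(A)/(m+1)$.
\end{theorem}

\begin{proof}
Statement 3 implies statement 2, and we showed in the proof of Proposition 3 that statement 2 implies statement 1. Assume the P-property, and choose $\gamma\in(0,1)$ with $\gamma^{m+1}\ge1-2d(A)$. By Bernoulli's inequality the stated value qualifies.

The states are the vectors $\zeta\in\{-1,1\}^n$. A block is {\it pure} in $\zeta$ if $\zeta$ is constant on it. Let $h(\zeta)$ be the number of pure blocks, and put
$$Y_\zeta=\gamma^{h(\zeta)}A\zeta .$$
The sign vectors span $\R^n$, so $Y$ has rank $m$. Note that $Y_{-\zeta}=-Y_\zeta$.

Suppose that $h(\zeta)>0$. Let $j$ be the first pure block and $\delta$ its sign. Min owns $\zeta$ if $\delta=1$, and Max owns it if $\delta=-1$. There is one action for each $k\le n_j$. It moves with probability one to $\zeta'=\zeta-2\delta e_{jk}$, and its column of $R$ is $2\delta\gamma^{h(\zeta)}e_{jk}$. Since $n_j\ge2$, we have $h(\zeta')=h(\zeta)-1$, and so
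$$Y_\zeta-\gamma Y_{\zeta'}=\gamma^{h(\zeta)}A(\zeta-\zeta')=2\delta\gamma^{h(\zeta)}a_{jk}.$$
Conditions (i)--(iii) of Lemma 1 therefore hold at $\zeta$.

Suppose that $h(\zeta)=0$. Each block that is consistent for a vector $y$ contains an index at which $\zeta_{jk}$ and $y^Ta_{jk}$ have opposite signs. Hence, for every $y$,
$$y^TA\zeta\le\|A^Ty\|_1-2\sum_j\mu_j(y)\le\gamma^{m+1}\|A^Ty\|_1 .$$
The function $\|A^Ty\|_1$ is the support function of the zonotope $A[-1,1]^n$. It follows that there is $x\in[-1,1]^n$ with
\begin{equation}\label{inside}
A\zeta=\gamma^{m+1}Ax .
\end{equation}
Give $\zeta$ to either player, with a single action whose column of $R$ is zero. This action draws a sign vector $\eta$ with independent coordinates and mean $x$. It then moves to $\eta$ with probability $(1+\gamma^{m-h(\eta)})/2$, and to $-\eta$ otherwise. Given $\eta$, the expected column of $Y$ at the next state is $\gamma^{m-h(\eta)}Y_\eta=\gamma^mA\eta$. Thus $\gamma Yp_\alpha=\gamma^{m+1}Ax=Y_\zeta$, and (i)--(iii) hold here too.
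\end{proof}

\begin{example}
In Example 1, block $j$ contributes $\pm2e_j$ to $A\zeta$ if it is pure and $\pm\frac43e_{j+1}$ if it is not. So if $h(\zeta)=0$, then $A\zeta=\frac23Ax$ for a sign vector $x$ with three pure blocks. With $\gamma^4=\frac23$ all moves are deterministic.
\end{example}

The game has a short description. For rational $A$, the number $d(A)$ is the least of the optimal values of finitely many linear programs of polynomial size, so we may take $\gamma=1-2^{-L}$ with $L$ polynomial in the length of $A$. The actions at a given state can then be described in polynomial time, by solving at most one linear program (\ref{inside}).

The game also contains the pivoting structure of (\ref{lcp}). A choice $\sigma$ tells both players which coordinate of each block to flip. By (i), this pair of strategies has values $Y^Tv$, where $v$ is the basic solution for $\sigma$. The reduced costs are then $z^TR_\alpha$ with $z=c-A^Tv$. So flipping $(j,k)$ is an improving switch, for either player, exactly when $z_{jk}<0$.

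For hidden K-matrices, \cite{Mo} finds the largest value of $1-\gamma$ that row operations can produce. The next proposition treats the corresponding question for all matrices with the P-property. Let $d^*(A)$ be the supremum of $d(A\Lambda)$ over positive diagonal matrices $\Lambda$.

\begin{proposition}
The supremum of $1-\gamma$ over all elementary game forms of $A$, of any size, lies between $2d^*(A)/(m+1)$ and $2n\,d^*(A)$.
\end{proposition}

\begin{proof}
A game form of $A\Lambda$ becomes one of $A$ when $R$ is replaced by $\Lambda R$. So Theorem 1 gives the lower bound.

Given an elementary game form, let $\lambda_{jk}$ be the largest absolute value in row $(j,k)$ of $R$. Fix $y\ne0$ and put $\phi=\max_s|y^TY_s|>0$. By (i), $\lambda_{jk}|y^Ta_{jk}|\le2\phi$ for all $(j,k)$. After negating $y$ if necessary, there is a state $s$ with $y^TY_s=\phi$. Every action at $s$ has $y^TAR_\alpha\ge(1-\gamma)\phi$, so none has $R_\alpha=0$. By (iii), the supports of these $R_\alpha$ cover some block $j$. By (ii), that block is consistent for $y$, and $\lambda_{jk}|y^Ta_{jk}|\ge(1-\gamma)\phi$ for all $k$.

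If $y^T$ is row $j$ of some $C_\sigma^{-1}$, then no block other than $j$ is consistent for $y$. Hence all $\lambda_{jk}$ are positive. For $\Lambda=\mathrm{diag}(\lambda)$ the two estimates give $d(A\Lambda)\ge(1-\gamma)/(2n)$.
\end{proof}

\section{Matchings and medians}

The last proof found a consistent block for $y$ by looking at a state that maximizes $y^TY_s$. Such an argument applies the linearity of $b\mapsto y^Tb$ to only polynomially many identities, counted in terms of $n$ and $N$. We will construct a matrix with the P-property and, for any short list of identities, a function that is nearly additive on the list but has no consistent block. Its nonlinear part is a median. The use of balanced cuts that few matchings respect comes from lower bounds for tropical circuits \cite{JSn}; see also \cite{HS}, where real coefficients are allowed. Those circuits are acyclic and have only one player.

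Fix a sufficiently large multiple $D$ of 4. By \cite{MSS}, for each $q$ of the form $2^iD$ there is a simple $D$-regular bipartite graph $(V,E)$, with $q$ vertices on each side, whose second largest adjacency eigenvalue is at most $2\sqrt D$.

\begin{lemma}
If $U\subseteq V$ and $q/4\le|U|\le7q/4$, then the fraction of perfect matchings that have no edge leaving $U$ is at most $0.9^q$.
\end{lemma}

\begin{proof}
By the eigenvalue bound for cuts \cite{AM}, the number of edges leaving $U$ is at least
$$(D-2\sqrt D)\,|U|\,(2q-|U|)/(2q)\ge(D-2\sqrt D)\,7q/32\ge Dq/5 .$$
Delete these edges. The remaining degrees $d_1,\ldots,d_q$ on one side average at most $0.8D$. By Bregman's theorem \cite{Br} at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings remain, and none remain if some $d_i=0$. There is a constant $C$ with $(k!)^{1/k}\le0.4k+C$ for all $k\ge1$. So at most $(0.32D+C)^q\le(0.33D)^q$ matchings remain. By van der Waerden's bound \cite{Eg,Fa}, the original graph has at least $(D/e)^q$ perfect matchings. Finally, $0.33e<0.9$.
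\end{proof}

For $\beta\in\R^V$ let $\beta_{(1)}\le\cdots\le\beta_{(2q)}$ be its entries in order, and put $\mathrm{med}(\beta)=(\beta_{(q)}+\beta_{(q+1)})/2$. Then $\mathrm{med}(t\beta)=t\,\mathrm{med}(\beta)$ for every real $t$. A perfect matching $M$ defines the seminorm
$$\Delta_M(\beta)=\max_{uv\in M}|\beta_u-\beta_v| .$$

\begin{lemma}
Let $\mathcal L$ be a set of fewer than $(10/9)^q$ vectors in $\R^V$. There is a perfect matching $M$ with the following property. Whenever $\beta^1+\cdots+\beta^T=0$, and all terms and initial partial sums of this identity are in $\mathcal L$, we have
$$\Big|\sum_i\mathrm{med}(\beta^i)\Big|\le4qT\sum_i\Delta_M(\beta^i).$$
\end{lemma}

\begin{proof}
Let $\omega(\beta)=\beta_{(7q/4)}-\beta_{(q/4+1)}$. For each $\beta\in\mathcal L$ choose $i$ with $q/4<i<7q/4$ and $\beta_{(i+1)}-\beta_{(i)}\ge\omega(\beta)/(2q)$. Let $U_\beta$ be a set of $i$ vertices carrying the $i$ smallest entries. By Lemma 2, some perfect matching $M$ has an edge leaving each of the sets $U_\beta$. Then $\omega(\beta)\le2q\Delta_M(\beta)$ on $\mathcal L$. Consequently, for each $\beta\in\mathcal L$, all but at most $q/2$ of the $2q$ vertices satisfy
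$$|\beta_v-\mathrm{med}(\beta)|\le2q\Delta_M(\beta).$$
If $\beta$, $\beta'$ and $\beta+\beta'$ are in $\mathcal L$, some vertex satisfies this inequality for all three. Therefore
$$|\mathrm{med}(\beta+\beta')-\mathrm{med}(\beta)-\mathrm{med}(\beta')|\le4q\big(\Delta_M(\beta)+\Delta_M(\beta')\big).$$
Apply this to each of the $T-1$ additions in the identity and sum.
\end{proof}

We can now define the matrix. Let $J=E\cup\{0\}$ and $\nu=|J|=Dq+1$. Let $B\in\R^{V\times J}$ be the vertex-edge incidence matrix of the graph with the extra column $B_0=-\one$. Let $Q$ be the orthogonal projection of $\R^J$ onto the row space of $B$. Put
$$\epsilon=2^{-q},\qquad\theta=\nu^{-3},\qquad W=Q+\epsilon I .$$
The matrix $A^{(q)}$ has $m=2\nu$ rows, and we write its columns as elements of $\R^J\times\R^J$. For each $i\in J$ it has one block with the columns
$$f_i=(We_i,\,0),\qquad g_i=(0,\,e_i),$$
and one block with the columns
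$$k_i^{+}=(e_i+\theta e_0,\,-e_i),\qquad k_i^{-}=(e_i-\theta e_0,\,-e_i).$$
Its entries are rational numbers of length polynomial in $m$.

\begin{proposition}
The matrix $A^{(q)}$ has the P-property.
\end{proposition}

\begin{proof}
We first consider a {\it circuit} $g$ of $B$, that is, a nonzero vector of minimal support in $\ker B$. If $g_0=0$, then $g$ is supported on a cycle and its nonzero entries have equal absolute values. If $g_0=1$, then the edges in its support form a forest, and their entries sum to 1 at every vertex. Deleting one of these edges cuts off a subtree. Up to sign, the entry of that edge is the difference between the numbers of vertices of the subtree on the two sides of the graph. So in every circuit the absolute values of the nonzero entries differ by a factor of at most $q$.

Suppose that $(y,t)\ne0$ has no consistent block, and let $w=Wy$. Then
$$w_it_i\le0\quad\text{and}\quad|y_i-t_i|\le\theta|y_0|\qquad\text{for all }i\in J .$$
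Thus $y\ne0$, and we may assume that $\|y\|_\infty=1$. The eigenvalues of the symmetric matrix $W$ lie in $(0,2]$, so
$$\tfrac12\|w\|_2^2\le y^Tw\le(y-t)^Tw\le\theta\sqrt\nu\,\|w\|_2 .$$
Hence $\|Qy\|_2\le\|w\|_2\le2\theta\sqrt\nu$. The vector $x=y-Qy$ lies in $\ker B$, and it satisfies
$$\|x\|_\infty\ge\tfrac12,\qquad\|x-t\|_\infty\le3\theta\sqrt\nu<\frac1{2\nu q}.$$

Write $x$ as a sum of at most $\nu$ circuits, each agreeing in sign with $x$ on its own support \cite{R}. One of them, $g$, has $\|g\|_\infty\ge1/(2\nu)$. On the support of $g$ we have $|x_i|\ge|g_i|\ge1/(2\nu q)$, so $t_i$ has the sign of $g_i$ there. It follows that $g^Tw\le0$. But $Qg=0$, so $g^Tw=\epsilon g^Ty=\epsilon g^Tx>0$. This contradiction and Proposition 1 finish the proof.
\end{proof}

\section{Complexity}

\begin{theorem}
There is a constant $c_0>0$ with the following property. For every large $m$ there is a rational $m\times2m$ matrix with the P-property, with two columns in each block and of length polynomial in $m$, all of whose game forms have at least $2^{c_0m}$ actions.
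\end{theorem}

\begin{proof}
We show that, for large $q$, every game form of $A=A^{(q)}$ satisfies $n+N+1>1.05^q$. This suffices. For other values of $m$, take the direct sum of the largest $A^{(q)}$ that fits with copies of the matrix $[1\ \ 1]$. Setting the new costs to zero turns a game form of the sum into one of $A^{(q)}$.

Suppose then that a game form has $T=n+N+1\le1.05^q$.

\smallskip
{\it The identities.} Let $\mathcal Y$ be the set consisting of 0 and the columns of $Y$. Since $S\le N$, it has at most $N+1$ elements. For any three distinct points of $\mathcal Y$ we have
\begin{equation}\label{tri}
(Z_2-Z_1)+(Z_3-Z_2)+(Z_1-Z_3)=0 .
\end{equation}
For each action $\alpha$ at a state $s$, condition (i) gives
\begin{equation}\label{act}
\sum_{j,k}(R_\alpha)_{jk}\,a_{jk}+\sum_{s'}\gamma(p_\alpha)_{s'}(Y_{s'}-Y_s)+(1-\gamma)(0-Y_s)=0 .
\end{equation}
Each identity has at most $T$ terms, and we fix an order of the terms in (\ref{act}). Let $\mathcal D$ consist of the columns of $A$ and the nonzero differences of points of $\mathcal Y$. Then $|\mathcal D|\le T^2$, and each nonzero term is a multiple of an element of $\mathcal D$.

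For $b=(b^1,b^2)\in\R^J\times\R^J$ write $\beta(b)=Bb^1$. Let $\mathcal L$ consist of the images under $\beta$ of all terms and initial partial sums of these identities. Those of (\ref{tri}) are differences of points of $\mathcal Y$, so
$$|\mathcal L|\le T^2+2NT\le3T^2<(10/9)^q .$$
Let $M=\{u_1v_1,\ldots,u_qv_q\}$ be the matching given by Lemma 3, with all the $u_l$ on the same side. Abbreviate $\Delta_M(\beta(b))$ to $\Delta(b)$.

\smallskip
{\it A function with no consistent block.} Let $x\in\R^J$ be the indicator vector of $M\cup\{0\}$. Then $Bx=0$, so $Wx=\epsilon x$. Define $t\in\R^J$ by
$$t_i=1\ \text{ for }i\in M\cup\{0\},\qquad t_i=-\tfrac\theta2\,\mathrm{sign}(l-l')\ \text{ for an edge }i=u_lv_{l'}\notin M .$$
Put $\rho=\theta/(8q)$ and $\lambda=4q\epsilon$. For numbers $\xi_l\in[(2l-1)\rho,\,2l\rho]$, to be chosen later, let $\pi=\sum_l\xi_l(e_{u_l}-e_{v_l})\in\R^V$. Then $\pi^TB_i=0$ for $i\in M\cup\{0\}$. For an edge $i=u_lv_{l'}\notin M$, the number $\pi^TB_i=\xi_l-\xi_{l'}$ has the sign of $l-l'$ and absolute value between $\rho$ and $\theta/4$. Define
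$$\psi(\beta)=\mathrm{med}(\beta)-\frac{\one^T\beta}{4q},\qquad
\Phi(b)=x^Tb^1+t^Tb^2+\pi^T\beta(b)+\lambda\,\psi(\beta(b)).$$
We have $\Phi(\tau b)=\tau\Phi(b)$ for all real $\tau$. Also $\psi(B_i)=-1/(2q)$ for every edge $i$, and $\psi(B_0)=-\frac12$. No linear function could be negative on all these columns, because $Bx=0$.

Since $BW=(1+\epsilon)B$, we find
$$\Phi(g_i)=t_i,\qquad\Phi(f_i)=\epsilon x_i+(1+\epsilon)\big(\pi^TB_i+\lambda\psi(B_i)\big).$$
For $i\in M\cup\{0\}$, the first number is 1 and the second is at most $\epsilon-\lambda/(2q)<0$. For the other $i$, the second has the sign of $\pi^TB_i$, because $\lambda<\rho$ for large $q$, and this sign is opposite to that of $t_i$. Next,
$$\Phi(k_i^\pm)=\pm\theta+(x_i-t_i)+\pi^TB_i+\lambda\psi(B_i\pm\theta B_0).$$
The last three terms have total absolute value at most $\theta/2+\theta/4+3\lambda<\theta$. We conclude that
\begin{quote}
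(a) $\Phi$ takes a positive and a negative value on every block of $A$.
\end{quote}

{\it The choice of $\xi$.} The function $\Phi$ differs from a linear function by $\lambda\,\mathrm{med}(\beta(\cdot))$. Put $\kappa=4qT\lambda$. By Lemma 3, the terms $b_i$ of any identity (\ref{tri}) or (\ref{act}) satisfy
\begin{equation}\label{near}
\Big|\sum_i\Phi(b_i)\Big|\le\kappa\sum_i\Delta(b_i).
\end{equation}
Choose the $\xi_l$ independently and uniformly from their intervals. For fixed $b$, the number $\Phi(b)$ is an affine function of $\xi$, and one of its coefficients has absolute value $\Delta(b)$. If $\Delta(b)>0$, the probability that $|\Phi(b)|\le\kappa\Delta(b)$ is therefore at most $2\kappa/\rho$. For large $q$,
$$|\mathcal D|\cdot2\kappa/\rho\le256\,q^3\nu^3\,T^3\,2^{-q}<1 .$$
So we can fix $\xi$ for which
\begin{equation}\label{margin}
|\Phi(b)|>\kappa\Delta(b)
\end{equation}
holds for all $b\in\mathcal D$ with $\Delta(b)>0$. Now add to $\Phi$ a small generic linear function. This preserves (a), (\ref{near}) and the strict inequalities already obtained, and it makes $\Phi$ nonzero on $\mathcal D$. Then (\ref{margin}) holds for all nonzero multiples of elements of $\mathcal D$. Comparing (\ref{near}) with (\ref{margin}), we obtain
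\begin{quote}
(b) if an identity (\ref{tri}) or (\ref{act}) has a nonzero term, then $\Phi$ takes both signs on its terms.
\end{quote}

{\it The contradiction.} For distinct $Z,Z'\in\mathcal Y$ write $Z\prec Z'$ if $\Phi(Z'-Z)>0$. Exactly one of $Z\prec Z'$ and $Z'\prec Z$ holds. By (b) and (\ref{tri}) there is no cycle of length three, so $\prec$ is a linear order. Its greatest and least elements are distinct, because $Y\neq0$. Replacing $\Phi$ by $-\Phi$ preserves (a) and (b), so we may assume that the greatest element is a nonzero column $Y_s$.

By (a) there is a choice $\sigma$ on whose columns $\Phi$ is negative, and another on whose columns it is positive. Use the first if Min owns $s$ and the second if Max does. Let $\alpha$ be an action at $s$ given by (iii). By (ii), $\Phi$ is negative on every nonzero term of the first sum in (\ref{act}). Since $Y_s$ is greatest, $\Phi$ is negative on all the other nonzero terms. The last term is nonzero. This contradicts (b).
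\end{proof}

Theorems 1 and 2 show that the number of actions needed for P-matrices of order $m$ is $2^{\Theta(m)}$ in the worst case. We turn to games with one state for each block. The definition of a hidden K-matrix is a system of linear inequalities in $X$, so it can be tested in polynomial time. The freedom to assign blocks to a second player changes this.

\begin{theorem}
It is NP-complete to decide whether a rational block matrix is signed hidden K, even if the matrix is known to have the P-property.
\end{theorem}

\begin{proof}
The signs form a certificate that can be checked by linear programming. For hardness, take a nonempty 3-SAT formula on $l\ge3$ variables, with three distinct variables in each clause. Encode a clause by the vector $\zeta\in\{0,\pm1\}^l$ that gives its falsifying assignment. An assignment $\delta\in\{\pm1\}^l$ has $\delta^T\zeta\le1$ if it satisfies the clause, and $\delta^T\zeta=3$ otherwise. Define $\eta$ and $w$ by
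$$\frac1{2\eta}=2l+1+\frac1{2l+2},\qquad w=\frac2{1-2\eta}.$$
Let $\mathcal Z\subseteq\R^{l+1}$ consist of the vectors $(\zeta,\pm1)$ for all clauses and $\pm we_i$ for $i\le l$. The matrix has rows $0,1,\ldots,l+1$. Block 0 has the columns $(1,-z)$ for $z\in\mathcal Z$, and block $i\ge1$ has the columns $e_i\pm\eta e_0$.

A representative submatrix $C$ is given by $z\in\mathcal Z$ and $s\in\{\pm1\}^{l+1}$, its $i^{th}$ column being $e_i-s_i\eta e_0$ for $i\ge1$. Its determinant is $1-\eta s^Tz\ge1-4\eta>\frac12$, so the P-property holds. The system $C(x_0,x)=(b_0,b)$ reads
\begin{equation}\label{flow}
x=b+x_0z,\qquad x_0=b_0+\eta\,s^T(b+x_0z).
\end{equation}
By Proposition 2, the matrix is signed hidden K if and only if, for some $(b_0,b)$, the solution has the same nonzero signs for all $z$ and $s$. Negating $(b_0,b)$ if necessary, we may ask that $x_0>0$ and that $x$ have a sign vector $\delta\in\{\pm1\}^{l+1}$. Put
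$$\tau_i=\max_{z\in\mathcal Z}\frac{-\delta_iz_i}{1-\eta\,\delta^Tz}>0 .$$
We claim that a suitable $(b_0,b)$ exists for this $\delta$ if and only if $2\eta\sum_i\tau_i<1$.

Suppose it exists. Taking $z$ with $\delta_iz_i<0$ shows that $\delta_ib_i>0$. Taking $s=-\delta$ shows that $b_0>\eta\,\delta^Tb$. For $s=\delta$ we then have $x_0>2\eta\,\delta^Tb/(1-\eta\,\delta^Tz)$, and so $\delta_ib_i>2\eta\tau_i\,\delta^Tb$. Summing over $i$ gives the inequality.

Conversely, assume the inequality, and take $b_0=\frac12$ and $b_i=\delta_i\tau_i$. Then $x_0>0$ for all $z$ and $s$. Let $\bar x=1/(1-\eta\,\delta^Tz)$. By the definition of $\tau_i$ we have $\delta_i(b_i+\bar xz_i)\ge0$ for all $i$. Therefore
$$b_0+\eta\,s^T(b+\bar xz)\le b_0+\eta\,\delta^T(b+\bar xz)<1+\eta\bar x\,\delta^Tz=\bar x .$$
Since $\eta s^Tz<1$, it follows from (\ref{flow}) that $x_0<\bar x$. Thus $\delta_ix_i>0$ for all $i$, which proves the claim.

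For $i\le l$ we have $\tau_i=w/(1+\eta w)=2$, because the clause vectors contribute less than 2 to the maximum. If the first $l$ entries of $\delta$ satisfy the formula, then $\tau_{l+1}\le1$. Otherwise $\tau_{l+1}=1/(1-2\eta)>1+1/(2l+2)$. So $\sum_i\tau_i<1/(2\eta)$ holds exactly for the satisfying assignments.
\end{proof}

Theorem 2 concerns exact linear changes of variables, such as those of \cite{Mo}. It does not exclude reductions in which the game depends on $c$ in another way, or in which some states have values that are not linear in $v$. Excluding all polynomial reductions would in particular show that the P-matrix LCP has no polynomial algorithm. Within the linear setting, two questions are left open. Our lower bound counts actions, and we have not shown that exponentially many states are needed when the number of actions is unrestricted. We also do not know whether symmetric positive definite matrices can require exponential game forms.

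\end{document}
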